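# When Can Block Gaussianization Reach the Information Bottleneck Curve?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian lower bound of Painsky and Tishby maps two variables separately to normal vectors and applies the Gaussian Information Bottleneck (IB) to their covariance. We ask whether it can be made tight by allowing any output dimension, private randomness, and joint processing of arbitrarily many independent samples. We settle this for pairs with finite mutual information, a compact conditional expectation operator, and maximal correlation below one. For such a pair, the optimized bound meets the IB curve at an interior point if and only if certain non-linear canonical variables of a *single* sample are already jointly Gaussian and attain the curve up to that point. Likewise, the bound on the mutual information is tight if and only if jointly Gaussian canonical variables carry all of it. Blocks can still help greatly: for suitable binary pairs they raise the captured fraction of the information from $\varepsilon$ to $1-\varepsilon$. We also show that for every pair with finite mutual information, the gap between the bound and the IB curve can only grow along the curve.

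## 1. Introduction

The Information Bottleneck (Tishby et al., 1999) asks for the least complexity at which a representation $T$ of $X$ retains $y$ nats about a target $Y$:

$$R(y)=\inf\{I(T;X):\ T-X-Y,\ I(T;Y)\ge y\}. \tag{1}$$

For jointly normal variables this curve has a closed form, the Gaussian IB (GIB) of Chechik et al. (2005). Painsky and Tishby (2018) turn it into a bound for arbitrary data. They choose transformations $U=\phi(X)$ and $V=\psi(Y)$, each normally distributed, and apply the GIB to the covariance of $(U,V)$. Behind their method is a general question: can local transformations move all of the dependence between two variables into second moments?

In information theory, a failure on one sample rarely settles such a question, since coding over long blocks often removes the loss. There is good reason to expect that here. Sums over a block become normal and keep their correlation, and a block offers exponentially many non-linear features.

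In this work we determine exactly when blocks close the gap. We assume finite mutual information throughout. We call a pair *regular* if its conditional expectation operator is compact and its maximal correlation is below one. Our results are as follows.

1. For every pair and every embedding, the excess complexity of the Gaussian bound over $R(y)$ is non-decreasing in $y$ (Theorem 3).
2. For a regular pair and $0<y<I(X;Y)$, block embeddings approach $R(y)$ if and only if an explicit family of canonical variables of one sample is jointly Gaussian and attains $R$ on $[0,y]$ (Theorem 6). This holds even if only $V$ is required to be normal. In particular, if the maximally correlated transformations of $X$ and $Y$ are not jointly Gaussian, there is a gap at every interior point, uniformly in the block length.
3. For a regular pair, block embeddings with both $U$ and $V$ normal approach $I(X;Y)$ if and only if the pair is jointly Gaussian up to sufficient statistics (Theorem 7).
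4. The relative gap has no universal lower bound, and the assumption on the maximal correlation cannot be dropped (Proposition 8).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 studies a fixed embedding, and Section 5 passes to blocks of unbounded length. Section 6 gives examples.

## 2. Related work

Painsky and Tishby (2018) optimize a Gaussian bound on mutual information that appears in Cardoso (2003) and Foster and Grassberger (2011), and extend it to the IB curve. They bound their objective by the non-linear canonical correlations, which the ACE algorithm of Breiman and Friedman (1985) computes. This certifies a gap when the mutual information exceeds the ACE value. However, the test says nothing about long blocks. If the maximal correlation is $\sigma$, the ACE value of $n$ samples, taken over all canonical pairs, is at least $\frac12((1+\sigma^2)^n-1)$, while the information is linear in $n$. They also observe in experiments that their bound drifts away from the curve as $y$ grows. Theorem 3 shows that this drift never reverses.

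Rey and Roth (2012) solve the IB problem under a Gaussian copula, which gives a sufficient condition for tightness. Dikshtein et al. (2022, Theorem 1) consider scalar variables with normal marginals and a correlation constraint, and show that the jointly Gaussian law is the unique solution of a max–min IB problem. This is the closest equality statement that we know. It concerns exact equality in one dimension. We must instead handle a loss of $o(n)$ nats in a dimension that grows with $n$.

Witsenhausen (1975) uses the central limit theorem to extract from a long block a nearly Gaussian pair at the maximal correlation; see also Ghazi et al. (2016). This removes the cost of Gaussianization for a fixed number of coordinates, whose information per sample tends to zero. Our results concern positive rates.

Wu and Fischer (2020) relate the second variation of the IB objective to the maximal correlation given the representation. Lemma 2 is a form of their condition, and we include its short proof. Our use of linear forms and Cramér's theorem follows the classical characterizations of the normal law (Kagan et al., 1973).

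## 3. Problem formulation

All variables take values in standard Borel spaces, and $0<I_{XY}:=I(X;Y)<\infty$. Logarithms are natural. We write $H$ for entropy (differential where appropriate), $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm. A *representation* is a variable $T$ with $T-X-Y$ and $I(T;X)<\infty$. For $\beta\ge1$ let

$$L(\beta)=\sup_T\ \{\beta I(T;Y)-I(T;X)\}.$$

The curve $R$ is convex and satisfies $R(y)\ge y$. Quantizing $X$ shows that $R$ is finite on $[0,I_{XY})$ and that $L(\beta)/\beta\to I_{XY}$ as $\beta\to\infty$. If $\beta$ is a subgradient of $R$ at $y\in(0,I_{XY})$, then $L(\beta)=\beta y-R(y)$.

We use four standard facts.

* **Additivity** (Witsenhausen and Wyner, 1975). The function $L$ is additive over independent pairs. The chain rule proof applies to general alphabets.
* **Talagrand's inequality** (Talagrand, 1996). Let $Q=N(\mu,\Sigma)$ with $0\prec\Sigma\preceq\mathrm{Id}$. Any law $P$ has a coupling with $Q$ of mean square distance at most $2D(P\|Q)$. In particular, the squared distance between the means is at most $2D(P\|Q)$.
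* **Cramér's theorem** (Cramér, 1936). If a sum of two independent random vectors is Gaussian, then each is Gaussian, possibly degenerate.
* **Hypercontractivity** (Nelson, 1973; for the entropic form see Carlen and Cordero-Erausquin, 2009). Let $a,b\in(0,1)$. Under $Q$, let $(U_i,V_i)$ be independent Gaussian pairs with squared correlations at most $(1-a)(1-b)/(ab)$. Then every law $P$ of $(U,V)$ satisfies $D(P\|Q)\ge aD(P_U\|Q_U)+bD(P_V\|Q_V)$.

### 3.1 Problem statement

Let $(X^n,Y^n)$ consist of $n$ independent copies of $(X,Y)$. Put $\mathbf X=(X^n,\omega)$ and $\mathbf Y=(Y^n,\omega')$, where $\omega,\omega'$ are independent private random seeds. The seeds carry no information, so the Lagrangian of $(\mathbf X,\mathbf Y)$ is $nL$.

An *embedding* is a pair of vectors $U=\phi(\mathbf X)$ and $V=\psi(\mathbf Y)$ such that $V\sim N(0,\mathrm{Id})$ and $U$ is centered with identity covariance. It is *two-sided* if $U$ is normal as well. The setting of Painsky and Tishby is the two-sided case with $n=1$. After rotating and deleting uncorrelated coordinates, we have

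$$E[UV^{\top}]=C=\operatorname{diag}(\rho_1,\dots,\rho_k),\qquad \rho_i>0.$$

The Gaussian bound on the information is $G(C)=-\frac12\sum_i\log(1-\rho_i^2)$. The GIB curve is

$$R_C(y)=\min\Big\{-\tfrac12\sum_i\log(1-s_i):\ s_i\in[0,1),\ -\tfrac12\sum_i\log(1-s_i\rho_i^2)\ge y\Big\},$$

with $\min\emptyset=\infty$. Its Lagrangian is $L_C(\beta)=\sum_i\ell_\beta(\rho_i)$, where for $\rho<1$

$$\ell_\beta(\rho)=\max_{0\le s<1}\Big\{-\tfrac\beta2\log(1-s\rho^2)+\tfrac12\log(1-s)\Big\}.$$

If $\beta\rho^2\le1$, the maximizer $s_\beta(\rho)$, the value $\ell_\beta(\rho)$ and the derivative $\partial_\beta\ell_\beta(\rho)$ all vanish. Otherwise $\ell_\beta(\rho)>0$ and

$$s_\beta(\rho)=\frac{\beta\rho^2-1}{(\beta-1)\rho^2},\qquad \partial_\beta\ell_\beta(\rho)=\frac12\log\frac{1-1/\beta}{1-\rho^2}. \tag{2}$$

We have $R_C(y)\ge\beta y-L_C(\beta)$, with equality when $y=L_C'(\beta)$. The *gap* of the embedding is

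$$\Delta_C(\beta)=nL(\beta)-L_C(\beta).$$

Our first lemma is the Gaussian bound with its remainder retained.

**Lemma 1.** *Let $S=\operatorname{diag}(s_i)$ with $s_i\in[0,1)$. Let $T=S^{1/2}U+(\mathrm{Id}-S)^{1/2}N$, where $N$ is independent standard normal noise, and put*

$$\delta=E\,D\big(P_{T|\mathbf Y}\,\big\|\,N(S^{1/2}CV,\ \mathrm{Id}-SC^2)\big).$$

*Then for some $\delta'\in[0,\delta]$,*

$$I(T;\mathbf X)=-\tfrac12\sum_i\log(1-s_i)-\delta',\qquad I(T;\mathbf Y)=-\tfrac12\sum_i\log(1-s_i\rho_i^2)+\delta-\delta'.$$

*Consequently $\frac12\sum_i\rho_i^2\le G(C)\le nI_{XY}$. For $s_i=s_\beta(\rho_i)$, the objective of $T$ is at least $L_C(\beta)+\delta$, so that $0\le\delta\le\Delta_C(\beta)$.*

**Proof.** Let $\delta'=D(P_T\|N(0,\mathrm{Id}))$. Since $V$ is normal, the reference laws in $\delta$ average to $N(0,\mathrm{Id})$, and convexity gives $\delta'\le\delta$. The second moments of $T$ and of $T-S^{1/2}CV$ match those of the references. Hence

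$$H(T)=\tfrac k2\log 2\pi e-\delta',\qquad H(T|\mathbf Y)=\tfrac12\log\det\big(2\pi e(\mathrm{Id}-SC^2)\big)-\delta.$$

Both identities follow. Letting $s_i\to1$ bounds $G(C)$ and shows that $\rho_i<1$. For $s_i=s_\beta(\rho_i)$ the objective equals $L_C(\beta)+\beta\delta-(\beta-1)\delta'$. ∎

We optimize over all block lengths, dimensions and transformations:

$$R_\infty(y)=\inf_{\text{embeddings}}\frac{R_C(ny)}n,\qquad G_\infty=\sup_{\text{two-sided embeddings}}\frac{G(C)}n.$$

By Lemma 1, $R_\infty\ge R$ on $(0,I_{XY})$ and $G_\infty\le I_{XY}$. Notice that a lower bound on relevance is an upper bound on complexity. Our problem is to decide when equality holds.

### 3.2 Canonical variables

Let $Kh=E[h(X)|Y]$. The pair is *regular* if $K:L^2(X)\to L^2(Y)$ is compact and its norm $\sigma$ on centered functions is less than one. Compactness is the usual assumption behind ACE. It holds, for example, if either alphabet is finite.

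A *canonical function* of correlation $\tau>0$ is a centered $h$ with $K^*Kh=\tau^2h$. Its *partner* is $Kh/\tau$. Let

$$\sigma=\tau_1>\tau_2>\cdots\to0$$

list the distinct finite products of canonical correlations, with repeated factors allowed. We call these numbers *levels*. On centered functions of $X^n$, the spectrum of $M_n=(K^*K)^{\otimes n}$ lies in $\{0,\tau_1^2,\tau_2^2,\dots\}$. In particular, every embedding has $\rho_i\le\sigma$.

Even a Gaussian pair has non-Gaussian canonical functions, namely the higher Hermite polynomials. We discard such functions recursively. Let $\mathcal F_l$ be the space of canonical functions $h$ of correlation $\tau_l$ such that

$$E[h\mid f^{(1)},\dots,f^{(l-1)}]=0.$$

Let $f^{(l)}$ be an orthonormal basis of $\mathcal F_l$, written as a vector with $d_l\ge0$ entries, and let $g^{(l)}$ be the vector of partners. We call these the *primitive* canonical variables. The space $\mathcal F_1$ contains every canonical function of correlation $\sigma$.

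Finally, consider a finite orthonormal family $f$ of canonical functions, with partners $g$ and diagonal correlation matrix $C$. We call it a *normal family* if $g$ is a Gaussian vector and $f-Cg$ is a Gaussian vector independent of $Y$. In that case $(f,g)$ is jointly Gaussian and is a two-sided embedding with $n=1$.

## 4. The case of a fixed embedding

### 4.1 A second-order condition

**Lemma 2.** *If $T$ attains $L(\beta)$, then every $h\in L^2(X)$ satisfies*

$$\beta\,\big\|E[h|T,Y]-E[h|T]\big\|^2\le\big\|h-E[h|T]\big\|^2.$$

**Proof.** By density we may take $h$ bounded. For small $t$, draw a sign $A$ with $P(A=\pm1|X,Y,T)=(1\pm th(X))/2$. Since $(A,T)$ is a representation and $T$ is optimal, $\beta I(A;Y|T)\le I(A;X|T)$. A sign of mean $x$ has entropy $\log2-x^2/2+O(x^4)$. Comparing the coefficients of $t^2$ proves the claim. ∎

### 4.2 The gap only grows

The next theorem does not require regularity.

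**Theorem 3.** *For every pair with $0<I_{XY}<\infty$ and every embedding, $\Delta_C(\beta)$ is non-decreasing in $\beta$, and $R_C(ny)/n-R(y)$ is non-decreasing on $(0,I_{XY})$.*

**Proof.** For the first claim, rename $(\mathbf X,\mathbf Y)$ as $(X,Y)$, so that $n=1$. Let $X_q$ be refining finite quantizations that generate $X$. Let $L_q\le L$ be the Lagrangian of $(X_q,Y)$.

We first check that $L_q\to L$. Finite-valued $T$ suffice in the definition of $L$. Given such a $T$, draw $T_q$ from $X_q$ according to $P_{T|X_q}$. Then $I(T_q;X_q)\le I(T;X)$. By martingale convergence, $(T_q,Y)\to(T,Y)$ in total variation. Lower semicontinuity gives $\liminf I(T_q;Y)\ge I(T;Y)$, as needed.

Fix $q$ and $\beta>1$. Some $T$ attains $L_q(\beta)$, because the objective is the average of a continuous function of the posterior of $X_q$, which lies in a compact simplex. For each $i$, put

$$h=E[V_i|X_q],\qquad \rho_{q,i}=\|h\|,\qquad v_i=\|V_i-E[V_i|T]\|^2,\qquad w=\|h-E[h|T]\|^2.$$

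Then $v_i=1-\rho_{q,i}^2+w$. By Lemma 2,

$$w=\big\langle h-E[h|T],\,V_i-E[V_i|T]\big\rangle=\big\langle E[h|T,Y]-E[h|T],\,V_i-E[V_i|T]\big\rangle\le\sqrt{wv_i/\beta}.$$

So $w\le v_i/\beta$, and therefore $v_i\le\min\{1,(1-\rho_{q,i}^2)/(1-1/\beta)\}$. Since $V$ is standard normal, the maximum entropy bound and (2) give

$$I(T;Y)\ge I(T;V)\ge-\tfrac12\sum_i\log v_i\ge\sum_i\partial_\beta\ell_\beta(\rho_{q,i}).$$

The left side is a subgradient of the convex function $L_q$ at $\beta$. Integrate over an interval $[\alpha,\beta]$ and let $q\to\infty$. Since $\rho_{q,i}\to\|E[V_i|X]\|\ge\rho_i$, we obtain $L(\beta)-L(\alpha)\ge L_C(\beta)-L_C(\alpha)$.

For the second claim, return to general $n$ and write $\bar R(y)=R_C(ny)/n$. Take $y_1<y_2$ with $\bar R(y_2)<\infty$. Let $\beta_1$ be a slope of $\bar R$ at $y_1$, and $\beta_2$ a slope of $R$ at $y_2$. If $\beta_1\le\beta_2$, then

$$\bar R(y_1)-R(y_1)\le\Delta_C(\beta_1)/n\le\Delta_C(\beta_2)/n\le\bar R(y_2)-R(y_2).$$

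If $\beta_1>\beta_2$, convexity gives $\bar R(y_2)-\bar R(y_1)\ge\beta_1(y_2-y_1)\ge R(y_2)-R(y_1)$. ∎

### 4.3 Tight normal families

A normal family that attains $L$ leaves no strongly correlated function behind.

**Lemma 4.** *Let the pair be regular and let $\alpha>1$. Let $f$ be a normal family, possibly empty, whose correlations exceed $\alpha^{-1/2}$ and which satisfies $L_C(\alpha)=L(\alpha)$. Let $h\in L^2(X)$ be centered and non-zero.*

*(a) If $E[h|f]=0$, then $\|Kh\|\le\alpha^{-1/2}\|h\|$.*

*(b) Let $\tau>\alpha^{-1/2}$ and write $f=(f',f'')$, where all entries of $f''$, if any, have correlation $\tau$. If $E[h|f']=0$ and $h$ is orthogonal to the entries of $f''$, then $\|Kh\|<\tau\|h\|$.*

**Proof.** Take $T$ from Lemma 1 with $U=f$ and $s_i=s_\alpha(\rho_i)$. It attains $L(\alpha)$. Put $u=E[h|T]$, and let $r\ge0$ satisfy $\|E[u|Y]\|\le r\|u\|$. Set

$$a=1-\frac1\alpha,\qquad b=\frac1{1+(\alpha-1)r^2},$$

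so that $(1-a)(1-b)=abr^2$. The variable $w=au+bKh$ is a function of $(T,Y)$. Hence

$$\begin{aligned}\|E[h|T,Y]\|^2&\ge2\langle h,w\rangle-\|w\|^2\\&\ge(2a-a^2)\|u\|^2+(2b-b^2)\|Kh\|^2-2abr\|u\|\|Kh\|\\&\ge a\|u\|^2+b\|Kh\|^2.\end{aligned}$$

Lemma 2 says that $\alpha\|E[h|T,Y]\|^2\le\|h\|^2+(\alpha-1)\|u\|^2$. Together these give

$$\|Kh\|^2\le\frac{1+(\alpha-1)r^2}{\alpha}\,\|h\|^2. \tag{3}$$

In case (a) we have $u=0$, and we take $r=0$.

For (b), notice that given $Y$ the $T_i$ are independent with laws $N(r_ig_i,1-r_i^2)$, where

$$r_i^2=s_i\rho_i^2=\frac{\alpha\rho_i^2-1}{\alpha-1}\le\sigma^2.$$

By Mehler's formula, the orthonormal Hermite polynomials satisfy

$$E[\mathrm{He}_\nu(T)|X]=\mathrm{He}_\nu(f)\prod_is_i^{\nu_i/2},\qquad E[\mathrm{He}_\nu(T)|Y]=\mathrm{He}_\nu(g)\prod_ir_i^{\nu_i}.$$

By the first identity, $u$ has a non-zero coefficient at $\nu$ only if $\nu$ has degree at least two and involves $f''$. By the second, we may then take $r^2=\sigma^2(\alpha\tau^2-1)/(\alpha-1)$. Since $\sigma<1$, the factor in (3) is less than $\tau^2$. ∎

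## 5. The block case

We now consider sequences of embeddings. A quantity is $o(n)$ if its ratio to the block length tends to zero along the sequence. For random vectors, $A\approx B$ means $E|A-B|^2=o(n)$.

### 5.1 Contact at a given slope

**Proposition 5.** *Let the pair be regular, let $\beta>1$, and let $m$ be the number of levels that exceed $\beta^{-1/2}$. If some sequence of embeddings has $\Delta_C(\beta)=o(n)$, then $(f^{(1)},\dots,f^{(m)})$ is a normal family and*

$$L(\beta)=\sum_{l\le m}d_l\,\ell_\beta(\tau_l).$$

The proof sorts the coordinates by level and then descends through the levels. At each level it shows that the embedding is nearly linear in the primitive variables of the individual samples. Cramér's theorem then forces those variables to be Gaussian.

**Proof.**

*Step 1: sorting the coordinates.* The covariance of $E[V|\mathbf X]=E[V|X^n]$ dominates $C^2$, which is the covariance of the linear regression of $V$ on $U$. Replace $U$ by the whitened version of $E[V|X^n]$ and rotate again. The ordered correlations do not decrease, so the gap remains $o(n)$. Now $U$ is a function of $X^n$, and

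$$E[V|X^n]=CU. \tag{4}$$

Delete the coordinates with $\beta\rho_i^2\le1$, which contribute nothing to $L_C(\beta)$. By Lemma 1, $k\le2\beta nI_{XY}$.

Take $T$ from Lemma 1 with $s_i=s_\beta(\rho_i)$, and apply Talagrand's inequality conditionally on $\mathbf Y$. On an extended probability space there is a vector $\xi\sim N(0,\mathrm{Id}-SC^2)$, independent of $\mathbf Y$, such that

$$T-S^{1/2}CV\approx\xi. \tag{5}$$

Take conditional expectations in (5), first given $\mathbf Y$ and then given $X^n$. Using (4), we get

$$\sum_is_i\big\|E[U_i|\mathbf Y]-\rho_iV_i\big\|^2=o(n),\qquad\sum_is_i\big\|M_nU_i-\rho_i^2U_i\big\|^2=o(n). \tag{6}$$

Fix a small $\eta>0$. For the coordinates with $\rho_i\ge\beta^{-1/2}+\eta$, the weight $s_i$ is bounded below. Also, $\|M_nU_i-\rho_i^2U_i\|$ is at least the distance from $\rho_i^2$ to $\{0,\tau_1^2,\tau_2^2,\dots\}$. So only $o(n)$ of these coordinates have $\rho_i$ farther than $\eta$ from each of $\tau_1,\dots,\tau_m$, and each contributes at most $\ell_\beta(\sigma)$ to $L_C(\beta)$. The coordinates with $\rho_i<\beta^{-1/2}+\eta$ contribute at most $k\,\ell_\beta(\beta^{-1/2}+\eta)$ in total. Delete both kinds, letting $\eta\to0$ slowly enough. The gap remains $o(n)$.

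The remaining coordinates form groups $(U^{(l)},V^{(l)})$, $l\le m$, in which $\rho_i\to\tau_l$ uniformly. Their weights $s_i$ are bounded below. Let $k_l$ be the size of group $l$, and pass to a subsequence with $k_l/n\to\kappa_l$. By (5) and (6),

$$U^{(l)}-\tau_lV^{(l)}+W^{(l)}\approx\zeta^{(l)}, \tag{7}$$

$$E[U^{(l)}|\mathbf Y]\approx\tau_lV^{(l)},\qquad M_nU^{(l)}\approx\tau_l^2U^{(l)}. \tag{8}$$

Here $W=S^{-1/2}(\mathrm{Id}-S)^{1/2}N$ is independent of $(\mathbf X,\mathbf Y)$. The vector $\zeta=S^{-1/2}\xi$ is Gaussian and independent of $\mathbf Y$, and its covariance has bounded operator norm.

By Theorem 3 the gap is also $o(n)$ at every smaller slope. Thus

$$L(\alpha)=\sum_{l\le m}\kappa_l\,\ell_\alpha(\tau_l)\qquad(1<\alpha\le\beta). \tag{9}$$

*Step 2: the induction.* Let $\mathbf f^{(p)}$ stack the vectors $f^{(p)}(X_j)$, $j\le n$, and define $\mathbf g^{(p)}$ similarly. Both have orthonormal entries. We prove the following statement for $l=0,\dots,m$.

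> $(\mathrm H_l)$ The family $(f^{(1)},\dots,f^{(l)})$ is normal. For each $p\le l$ we have $\kappa_p=d_p$, and there are matrices $B_p$ of operator norm at most one with $U^{(p)}\approx B_p\mathbf f^{(p)}$ and $V^{(p)}\approx B_p\mathbf g^{(p)}$.

The statement $(\mathrm H_0)$ is empty, and $(\mathrm H_m)$ together with (9) proves the proposition. Put $\alpha_l=\tau_{l+1}^{-2}$ for $l<m$, and $\alpha_m=\beta$.

Assume $(\mathrm H_{l-1})$. Write $f'$, $\mathbf f'$ and $V'$ for the concatenations over the levels $p<l$. By (9), the normal family $f'$ attains $L(\alpha_{l-1})$.

For $p<l$ we have $\operatorname{tr}B_p^\top B_p=k_p+o(n)=d_pn+o(n)$. So $\mathrm{Id}-B_p^\top B_p$ has eigenvalues in $[0,1]$ and trace $o(n)$. It follows that

$$B_p^\top U^{(p)}\approx\mathbf f^{(p)},\qquad B_p^\top V^{(p)}\approx\mathbf g^{(p)}\qquad(p<l). \tag{10}$$

*Step 3: the new group is nearly orthogonal to all functions of the earlier levels.* Given $\mathbf Y$, the vectors $\mathbf f^{(p)}$, $p<l$, are independent with laws $N(\tau_p\mathbf g^{(p)},(1-\tau_p^2)\mathrm{Id})$. Compare these with the same laws centered at $\tau_pB_p^\top V^{(p)}$, which depend only on $V'$. Since $V^{(l)}$ is independent of $V'$,

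$$I(\mathbf f';V^{(l)})\le I(\mathbf f';\mathbf Y\mid V')\le\sum_{p<l}\frac{\tau_p^2}{2(1-\tau_p^2)}\,E\big|\mathbf g^{(p)}-B_p^\top V^{(p)}\big|^2=o(n).$$

As $V^{(l)}$ is standard normal, Talagrand's inequality gives $E[V^{(l)}|\mathbf f']\approx0$. By (4),

$$E[U^{(l)}|\mathbf f']\approx0. \tag{11}$$

*Step 4: the new group is nearly linear.* Let $\mathcal H$ be the eigenspace of $M_n$ for $\tau_l^2$. Let $\mathcal H_0\subset\mathcal H$ be the span of the entries of $\mathbf f^{(l)}$. Put $\mathsf P=E[\,\cdot\,|f']$ on $L^2(X)$, so that $E[\,\cdot\,|\mathbf f']=\mathsf P^{\otimes n}$. This operator vanishes on $\mathcal H_0$. We claim that for some $c>0$ independent of $n$,

$$\|\mathsf P^{\otimes n}h\|\ge c\|h\|\qquad\text{for all }h\in\mathcal H\ominus\mathcal H_0. \tag{12}$$

Both $M_n$ and $\mathsf P^{\otimes n}$ preserve the summands of the orthogonal Hoeffding decomposition

$$L^2(X^n)=\bigoplus_{J\subset[n]}L_0^2(X)^{\otimes J},$$

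where $L_0^2$ denotes centered functions. So it suffices to prove (12) for each non-empty $J$.

For $|J|=1$, the relevant space is the orthogonal complement of $\mathcal F_l$ among the canonical functions of correlation $\tau_l$. It is finite-dimensional, and $\mathsf P$ is injective on it by the definition of $\mathcal F_l$.

For $|J|\ge2$, the relevant space is spanned by products of canonical functions whose correlations multiply to $\tau_l$. It is zero unless $\sigma^{|J|}\ge\tau_l$, so $|J|$ is bounded. Every factor lies in the finite-dimensional space $\mathcal W$ spanned by the canonical functions of correlation greater than $\tau_l$. A non-zero $h\in\mathcal W$ has $\|Kh\|>\tau_l\|h\|$, so Lemma 4(a) at $\alpha_{l-1}=\tau_l^{-2}$ shows that $\mathsf Ph\ne0$. Hence $\mathsf P$ is bounded below on $\mathcal W$ by some $c_0>0$, and $\mathsf P^{\otimes J}$ is bounded below on $\mathcal W^{\otimes J}$ by $c_0^{|J|}$. This proves (12).

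The other eigenvalues of $M_n$ stay at a fixed distance from $\tau_l^2$. By (8), the components of the entries of $U^{(l)}$ in $\mathcal H^\perp$ have total squared norm $o(n)$. By (11) and (12), so do their components in $\mathcal H\ominus\mathcal H_0$. Let $B_l=E[U^{(l)}\mathbf f^{(l)\top}]$, which has operator norm at most one. Then

$$U^{(l)}\approx B_l\mathbf f^{(l)},\qquad V^{(l)}\approx B_l\mathbf g^{(l)}, \tag{13}$$

where the second relation follows from the first and (8).

*Step 5: isolating one sample.* Let $\Pi=B_l^\top B_l$, with diagonal blocks $\Pi_{jj}$ of size $d_l\times d_l$. We have $0\preceq\Pi_{jj}\preceq\mathrm{Id}$, and (13) gives $\frac1n\sum_j\operatorname{tr}\Pi_{jj}\to\kappa_l$. Put

$$g=(g^{(p)})_{p\le l},\qquad z=(f^{(p)}-\tau_pg^{(p)})_{p\le l},\qquad\Lambda_j=\operatorname{diag}(\mathrm{Id},\Pi_{jj}).$$

Let $\gamma_j$ collect the entries of $(B_p^\top V^{(p)})_{p\le l}$ that are indexed by sample $j$. Let $\zeta_j$ collect the same entries of $(B_p^\top\zeta^{(p)})_{p\le l}$. Each is a centered Gaussian vector of fixed dimension and bounded covariance, and $\zeta_j$ is independent of $Y_j$.

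Multiply (7) and (13) by the corresponding matrices $B_p^\top$, and use (10). This gives $\sum_j\varepsilon_j=o(n)$, where

$$\varepsilon_j=E\big|\Lambda_jg(Y_j)+Z_j-\gamma_j\big|^2+E\big|\Lambda_jz(X_j,Y_j)+Z_j'-\zeta_j\big|^2.$$

Here $Z_j$ and $Z_j'$ collect the terms that come from $W$ and from the off-diagonal blocks of $\Pi$. They are therefore independent of $(X_j,Y_j)$.

By Markov's inequality, we can choose for each embedding an index $j$ such that $\varepsilon_j\to0$ and $\operatorname{tr}\Pi_{jj}\ge\kappa_l-o(1)$. For these indices $Z_j$ and $Z_j'$ are bounded in $L^2$. Along a subsequence, $\Pi_{jj}\to\Pi_*$, $\Lambda_j\to\Lambda$, and each of $Z_j,Z_j',\gamma_j,\zeta_j$ converges in law. Call the limits $Z,Z',\gamma_*,\zeta_*$. The rank $d$ of $\Pi_*$ satisfies $d\ge\operatorname{tr}\Pi_*\ge\kappa_l$.

Write $\varphi$ for characteristic functions. For every bounded measurable $\chi$, the limits satisfy

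$$\varphi_{\Lambda g}\,\varphi_Z=\varphi_{\gamma_*},\qquad E\big[\chi(Y)e^{\mathrm i\langle t,\Lambda z\rangle}\big]\,\varphi_{Z'}(t)=E[\chi(Y)]\,\varphi_{\zeta_*}(t).$$

Take $\chi=1$. Cramér's theorem shows that $\Lambda g$ and $\Lambda z$ are Gaussian, and we also see that $\varphi_{Z'}$ has no zeros. Dividing by $\varphi_{Z'}$ for general $\chi$ shows that $\Lambda z$ is independent of $Y$. An orthonormal basis of the range of $\Pi_*$ therefore gives $d$ orthonormal functions $f''$ in $\mathcal F_l$ such that $(f',f'')$ is a normal family.

*Step 6: counting.* Apply Lemma 1 to this family at the slope $\alpha_l$, and compare with (9). The levels $p<l$ cancel and the levels $p>l$ contribute zero. This leaves

$$d\,\ell_{\alpha_l}(\tau_l)\le\kappa_l\,\ell_{\alpha_l}(\tau_l).$$

Since $\ell_{\alpha_l}(\tau_l)>0$ and $d\ge\kappa_l$, we get $d=\kappa_l$. So $(f',f'')$ attains $L(\alpha_l)$. By Lemma 4(b), no non-zero element of $\mathcal F_l$ is orthogonal to $f''$. Hence $f''$ spans $\mathcal F_l$ and $\kappa_l=d_l$. Together with (13), this proves $(\mathrm H_l)$. ∎

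### 5.2 Contact with the IB curve

**Theorem 6.** *Let $(X,Y)$ be regular with $0<I_{XY}<\infty$, and let $0<y<I_{XY}$. The following are equivalent.*

*(i) $R_\infty(y)=R(y)$.*

*(ii) For some $m\ge1$, the primitive variables $(f^{(l)},g^{(l)})_{l\le m}$ are jointly Gaussian, and their GIB curve equals $R$ on $[0,y]$.*

*In particular, if $(f^{(1)},g^{(1)})$ is not jointly Gaussian, then $R_\infty>R$ on all of $(0,I_{XY})$. This applies to every regular pair in which $X$ or $Y$ is discrete.*

**Proof.** The variables in (ii) form an embedding, so (ii) implies (i).

Assume (i). Choose embeddings with $R_C(ny)\le nR(y)+o(n)$, and let $\beta$ be a slope of $R$ at $y$. Since $L_C(\sigma^{-2})=0$, we have $R_C(ny)\ge ny/\sigma^2$. Hence $\beta\ge R(y)/y\ge\sigma^{-2}>1$. For every $t\ge0$,

$$L_C(\beta+t)\ge(\beta+t)ny-R_C(ny)\ge n\big(L(\beta)+ty\big)-o(n). \tag{14}$$

At $t=0$ this gives $\Delta_C(\beta)=o(n)$. Proposition 5 provides a normal family of primitive variables, whose Lagrangian we denote by $L_*$. By Theorem 3, on $(1,\beta]$ we have both $L_*=L$ and $L_C/n\to L$.

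It remains to show that this family reaches relevance $y$. Consider the interval $[(1+\beta)/2,\,2\beta]$. By (2), the derivative of each term of $L_C$ is Lipschitz there, with a constant that depends only on $\beta$. A term vanishes on this interval unless $\rho_i^2>1/(2\beta)$, which holds for at most $4\beta nI_{XY}$ coordinates. So for a constant $c$ and all small $t>0$,

$$L_C(\beta+t)+L_C(\beta-t)-2L_C(\beta)\le cnt^2.$$

Divide by $n$, insert (14) and pass to the limit. We get $ty\le L_*(\beta)-L_*(\beta-t)+ct^2$, and hence $y\le L_*'(\beta)$. In particular the family is not empty.

By continuity, each $y'\in[0,y]$ equals $L_*'(\alpha)$ for some $\alpha\in(1,\beta]$. At $y'$ the GIB curve of the family equals $\alpha y'-L(\alpha)\le R(y')$. The reverse inequality is the Gaussian bound. ∎

### 5.3 The bound on the mutual information

The endpoint $y=I_{XY}$ corresponds to an infinite slope and needs a separate argument. Here we use the normality of both $U$ and $V$.

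**Theorem 7.** *Let $(X,Y)$ be regular with $0<I_{XY}<\infty$. Let $(f,g)$ be the finite or countable family of all its primitive canonical variables. Then $G_\infty=I_{XY}$ if and only if $(f,g)$ is jointly Gaussian and $I(f;g)=I_{XY}$.*

**Proof.** For sufficiency, use the finite sections of $(f,g)$ as embeddings.

For necessity, take two-sided embeddings with $\epsilon:=nI_{XY}-G(C)=o(n)$. The chain rule and the entropy computation of Lemma 1 give

$$\epsilon=I(\mathbf X;\mathbf Y|V)+E\,D\big(P_{V|\mathbf X}\,\big\|\,N(CU,\mathrm{Id}-C^2)\big). \tag{15}$$

Fix $1<\alpha<\beta$ and put $s_i=s_\beta(\rho_i)$. Let $Q$ be the law with $Q_U=N(0,\mathrm{Id}-S)$ and $Q_{V|U}=N(CU,\mathrm{Id}-C^2)$. Its squared correlations are $\min\{\rho_i^2,1/\beta\}$. Hypercontractivity therefore applies with

$$b=\frac{\beta-\alpha}{\beta-1},\qquad a=1-\frac b\alpha,\qquad\text{since}\quad\frac{(1-a)(1-b)}{ab}=\frac1\beta.$$

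Let $D_U$ and $D_V$ be the divergences of $N(0,\mathrm{Id})$ from $Q_U$ and from $Q_V=N(0,\mathrm{Id}-SC^2)$. Recall that $D(N(0,1)\|N(0,v))=\frac12(\log v+1/v-1)$. Together with (2) and Lemma 1, this gives

$$D_U-\beta D_V=L_C(\beta),\qquad D_V\le\frac{nI_{XY}}{1-\sigma^2}.$$

Let $A$ be a representation of $\mathbf X$. By the chain rule, convexity and (15),

$$E\,D(P_{UV|A}\|Q)\le I(A;U)+D_U+\epsilon.$$

By hypercontractivity, the left side is at least $a(I(A;U)+D_U)+b(I(A;V)+D_V)$. Rearranging,

$$\alpha I(A;V)-I(A;U)\le L_C(\beta)+(\beta-\alpha)D_V+\alpha\epsilon/b.$$

We also have $I(A;\mathbf X)\ge I(A;U)$, and (15) gives $I(A;\mathbf Y)\le I(A;V)+\epsilon$. Finally, $L_C'\le G(C)\le nI_{XY}$. Taking the supremum over $A$, we obtain

$$\Delta_C(\alpha)\le\frac{2(\beta-\alpha)\,nI_{XY}}{1-\sigma^2}+\frac{2\alpha\epsilon}b.$$

Divide by $n$, pass to the limit, and then let $\beta\downarrow\alpha$. This shows that $\Delta_C(\alpha)=o(n)$ for every $\alpha>1$.

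By Proposition 5, every finite section of $(f,g)$ is jointly Gaussian, and $L(\alpha)\le\alpha I(f;g)$. Letting $\alpha\to\infty$ gives $I(f;g)=I_{XY}$. ∎

## 6. Illustrative examples

### 6.1 The exponential model

Painsky and Tishby test their bound on $Y=X+W$, with $X$ and $W$ independent unit exponentials. They also scramble each variable by an invertible map, which changes none of our quantities.

The mutual information is finite, and $E[X^k|Y]=Y^k/(k+1)$. So $K^*K$ maps $x^k$ to $x^k/(k+1)$ plus terms of lower degree. The canonical functions are therefore the Laguerre polynomials, with correlations $(k+1)^{-1/2}$ for $k\ge1$. The pair is regular, and $f^{(1)}=X-1$ is not Gaussian. Hence $R_\infty>R$ at every interior point, and $G_\infty<I_{XY}$. The agreement near the origin in their experiment cannot be made exact at any positive relevance, even in the limit of long blocks.

### 6.2 Contact on part of the curve

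Let $X=(X',X'')$ and $Y=(Y',Y'')$. Here $(X',Y')$ is a standard Gaussian pair of correlation $\rho$, and $(X'',Y'')$ is an independent pair of fair signs of correlation $\theta$, where $0<\theta<\rho<1$.

The Lagrangian of the signs vanishes exactly when $\beta\le\theta^{-2}$ (Wyner and Ziv, 1973). By additivity, the embedding $(X',Y')$ attains $L(\beta)$ exactly in that range. Its curve thus follows $R$ up to

$$y_*=\tfrac12\log\frac{1-\theta^2}{1-\rho^2}$$

and no further. The first two primitive functions are $X'$ and $X''$, and the second is not Gaussian. By Theorem 6, an interior point satisfies $R_\infty(y)=R(y)$ if and only if $y\le y_*$. So contact at one point does not force the whole pair to be Gaussian.

### 6.3 Blocks can recover almost everything

**Proposition 8.** *For every $\varepsilon\in(0,1)$ there is a regular binary pair with the following properties.*

*(a) Every two-sided embedding with $n=1$ has $G(C)\le\varepsilon I_{XY}$.*

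*(b) Some two-sided block embedding has $R_C(ny)/n\le(1+\varepsilon)R(y)$ for all $y\le(1-\varepsilon)I_{XY}$. In particular, $G_\infty\ge(1-\varepsilon)I_{XY}$.*

*Moreover, if $X=Y$ is a non-constant bit, then $R_\infty=R$ on $(0,I_{XY})$ and $G_\infty=I_{XY}$. So Theorems 6 and 7 fail without the assumption $\sigma<1$.*

**Proof.** Let $X\sim\mathrm{Bernoulli}(p)$ and $H=H(X)$. Let $Y$ equal $X$ with probability $\theta$, and otherwise be an independent copy of $X$. The maximal correlation is $\theta$.

For $n=1$ the cross-covariance has rank at most one, and $\rho_1\le\|E[U_1|X]\|\,\|E[V_1|Y]\|$. Since $D(P_{U_1|X=1}\|N(0,1))\le\log(1/p)$, Talagrand's inequality gives

$$\|E[U_1|X]\|^2=\frac p{1-p}\,E[U_1|X=1]^2\le\frac{2p\log(1/p)}{1-p}.$$

The same holds for $V_1$. So $G(C)=O(p^2\log^2(1/p))$ as $p\to0$, while $H\ge p\log(1/p)$. For small $p$ we therefore have $G(C)\le\varepsilon H/2$, whatever the value of $\theta$.

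Next let $\theta=1$, with any $p\in(0,1)$. Fix a small $\eta>0$, put $k=\lfloor2nH/\log(2/\eta)\rfloor$, and let $n\to\infty$. By the Gaussian rate distortion theorem (Cover and Thomas, 2006), $U\sim N(0,\mathrm{Id}_k)$ has a quantizer $c(U)$ with at most $\eta^{-k/2}$ values and mean square error at most $(\eta+o(1))k$. We may project these values onto the ball of radius $2\sqrt k$ at a cost of $o(k)$.

The number of values is at most $e^{nH'}$ for some fixed $H'<H$. Outside a set of vanishing probability, the atoms of $X^n$ have mass at most $e^{-n(H+H')/2}$. Assigning atoms greedily to values gives a function $c'(X^n)$ whose law is within $o(1)$ of that of $c(U)$ in total variation. Couple $U$ with $X^n$ so that $c(U)=c'(X^n)$ with probability $1-o(1)$, and realize this coupling as $U=\phi(X^n,\omega)$. For large $n$,

$$E\big|U-E[U|X^n]\big|^2\le E|U-c'(X^n)|^2\le2\eta k.$$

Let $V=\phi(Y^n,\omega')$. Then $E[UV^\top]=\operatorname{Cov}(E[U|X^n])$, so $\sum_i\rho_i\ge(1-2\eta)k$. Take $s_i=1-\eta$ in the definition of $R_C$. The complexity is at most $\frac k2\log(1/\eta)\le nH$. By Jensen's inequality the relevance is at least $\frac k2\log\frac1{5\eta}$, which exceeds $(1-\varepsilon/2)nH$ for small $\eta$ and large $n$. Since $R_C$ is convex and vanishes at zero,

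$$R_C(ny)/n\le(1+\varepsilon)y\le(1+\varepsilon)R(y)\qquad\text{for }y\le(1-\varepsilon/2)H. \tag{16}$$

As $\varepsilon$ is arbitrary, this proves the claim for $X=Y$.

Finally, take $p$ small as above, keep $n$ and $\phi$ fixed, and decrease $\theta$ slightly below one. The pair becomes regular, and $U$ and $V$ remain normal. The cross-covariance and $I_{XY}$ are continuous in $\theta$. So (16) persists and $H/2\le I_{XY}\le H$, which proves (a) and (b). ∎

## 7. Discussion and conclusion

For regular pairs with finite mutual information, the Gaussian bound is exact only where no Gaussianization is needed. Wherever block embeddings approach the IB curve at an interior point, or two-sided block embeddings approach the mutual information, canonical variables of one sample are already jointly Gaussian and achieve the same value. Longer blocks, higher dimensions and randomization can narrow the gap dramatically, but they create no new point of contact.

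Our argument has two limitations. It uses compactness to isolate one sample, so it proves that the gap is positive without giving its size. By Proposition 8, any estimate of the relative gap must depend on the pair. We also do not know whether the conditional expectation operator needs to be compact for the conclusions to hold.
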